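# A Short Convergence Proof for Iteratively Reweighted Hard Thresholding with ℓ_p Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iteratively reweighted hard thresholding (IRHT) and its pursuit variant (IRHTP) recover sparse signals from measurements with impulsive noise. We give a short, self-contained proof of the recovery theorem stated for them by Bharti, Mukhopadhyay and Murmu. It rests on two elementary properties of hard thresholding. It needs no surrogate functional, no imported thresholding theorem and no estimate of the root of a quadratic. For IRHT, our constants are at least as good as those stated. For IRHTP, the stated contraction factor is false, as a three-dimensional example shows. We prove the theorem with a corrected factor and a noise constant no larger than the stated one. We also prove that the iterates converge, which the original argument takes for granted.**

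***Index Terms*—Robust recovery, ℓ_p loss, hard thresholding, restricted isometry property**

## I. Introduction

A basic task in compressed sensing is to estimate a $K$-sparse vector $x\in\mathbb R^n$ from $y=\Phi x+e$, where $\Phi\in\mathbb R^{m\times n}$ is known and $e$ is noise. When $e$ is heavy-tailed, an $\ell_p$ loss with $0<p<2$ is a natural replacement for least squares. Bharti, Mukhopadhyay and Murmu [1] introduced IRHT and IRHTP for a smoothed form of this loss. Their main result [1, Thm. 3.1] gives a one-step error recursion, a condition under which it contracts, and an error bound for the limit.

Their proof has three ingredients. The first is a four-variable surrogate functional, developed over three lemmas. The second is the sharp thresholding bound of Shen and Li [2], obtained from an extremal problem. Zhao and Luo [3] reproved that bound by solving a quadratic inequality and maximizing a rational function. The third is Foucart's analysis of the pursuit step [4], which bounds the error by the larger root of a quadratic mixing signal and noise. Recent work such as [5] still imports the thresholding and pursuit estimates as separate lemmas.

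Our contributions are as follows.

1. We derive both recursions from one estimate of the entries of $x$ that thresholding misses. For IRHT, what remains is to complete a square. For IRHTP, it is to apply Pythagoras' theorem twice, once for the signal and once for the noise.
2. We replace the surrogate functional by one tangent-line inequality that treats both algorithms together.
3. We show by example that the IRHTP contraction factor in [1] must be corrected.
4. We prove that the limit exists. The reason is that the hypothesis of [1] confines all residuals to the region where the loss is convex.

Several ideas are borrowed. The comparison of supports in Lemma 3.1 and the noiseless estimate (11) are Foucart's [4]. The two-variable bound behind the golden ratio is essentially in [3]. Isolating the noise term of a least-squares solution goes back at least to Needell and Tropp [6]. Lemma 3.2 combines the descent property of hard thresholding [7] with the usual tangent bound for reweighted least squares. The cluster-point argument in Appendix B is classical and is usually credited to Ostrowski. We have not seen elsewhere the splitting of the missed entries in Appendix A, which gives the IRHTP noise constant. No external theorem on sparse recovery is used.

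**Notations:** $\|\cdot\|$ is the Euclidean norm, and $\omega=(1+\sqrt5)/2$. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. The matrix $A_S$ consists of the columns of $A$ indexed by $S$. The set $L_K(u)$ indexes $K$ entries of $u$ of largest magnitude, with ties broken arbitrarily. The restricted isometry constant $\delta_s$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2$ for all $s$-sparse $z$. We assume $\delta_{3K}<1$ (see Remark III.3).

## II. Algorithms for the K-Sparse Problem

Fix $p\in(0,2)$ and $\epsilon>0$. Both algorithms address the problem

$$\min_{\|z\|_0\le K}F(z),\qquad F(z)=\sum_{j=1}^m\Big[\big((y-\Phi z)_j^2+\epsilon^2\big)^{p/2}-\epsilon^p\Big].\tag{P1}$$

Every term of $F$ is nonnegative. Start from any $K$-sparse $x^0$, for instance $x^0=0$. Given $x^k$, put $r^k=y-\Phi x^k$ and

$$w_j^k=\big((r_j^k)^2+\epsilon^2\big)^{p/2-1},\qquad D_k=\frac{\operatorname{diag}(w^k)}{\|w^k\|_\infty},\qquad \gamma_k=\min_j\,(D_k)_{jj}.\tag{1}$$

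With a step size $\mu>0$, compute

$$u^{k+1}=x^k+\mu\Phi^TD_kr^k,\qquad \Lambda^{k+1}=L_K(u^{k+1}),\qquad v^{k+1}=(u^{k+1})_{\Lambda^{k+1}}.\tag{2}$$

- **IRHT** sets $x^{k+1}=v^{k+1}$.
- **IRHTP** takes $x^{k+1}$ to minimize $\|D_k^{1/2}(y-\Phi z)\|$ over all $z$ supported in $\Lambda^{k+1}$.

When $k$ is fixed, we write $u,v,\Lambda$ for the objects in (2), and

$$A=D_k^{1/2}\Phi,\qquad \eta=D_k^{1/2}e,\qquad a_s=\gamma_k(1-\delta_s),\qquad b=1+\delta_{2K}.$$

Note that $\|\eta\|\le\|e\|$. If $|S|\le s\le3K$, the eigenvalues of $A_S^TA_S$ lie in $[a_s,1+\delta_s]$. These endpoints sum to at most $2$, so

$$\|(z-tA^TAz)_S\|\le(1-ta_s)\|z\|\qquad\text{for }\operatorname{supp}z\subseteq S,\ \ 0<t\le1.\tag{3}$$

## III. Analysis of IRHT and IRHTP

Throughout, $y=\Phi x+e$, where $x$ is $K$-sparse, and $0<\mu<1/(1+\delta_{2K})$. Fix a set $T\supseteq\operatorname{supp}x$ with $|T|=K$.

**Lemma 3.1.** *Let $\alpha=\|(u-x)_\Lambda\|$ and $\beta=\|(u-x)_{T\setminus\Lambda}\|$. Then*

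$$\|x_{T\setminus\Lambda}\|\le\alpha+\beta,\qquad \sqrt{\alpha^2+\beta^2}\le(1-\mu a_{3K})\|x^k-x\|+\mu\sqrt b\,\|e\|.\tag{4}$$

*Proof.* The sets $T\setminus\Lambda$ and $\Lambda\setminus T$ have equal size, $\Lambda$ holds the largest entries of $u$, and $x$ vanishes outside $T$. Hence $\|u_{T\setminus\Lambda}\|\le\|u_{\Lambda\setminus T}\|\le\alpha$, and the triangle inequality gives the first claim.

For the second, restrict the identity

$$u-x=(I-\mu A^TA)(x^k-x)+\mu A^T\eta$$

to $\Lambda\cup T$. Bound the first term by (3) with $S=\Lambda\cup T\cup\operatorname{supp}x^k$, and the second by $\|A_{\Lambda\cup T}\|_{2\to2}\le\sqrt b$. ∎

**Lemma 3.2.** *Let $\Delta_k=(1/\mu-b)\|v-x^k\|^2+\|A(x^{k+1}-v)\|^2\ge0$. For both algorithms,*

$$F(x^{k+1})\le F(x^k)-\tfrac p2\|w^k\|_\infty\Delta_k.$$

*Proof.* Since $v$ is a nearest $K$-sparse vector to $u$, we have $\|v-u\|\le\|x^k-u\|$. With $d=v-x^k$, this reads $\|d\|^2\le2\mu\langle d,\Phi^TD_kr^k\rangle$. Expanding the square and using $\|Ad\|^2\le b\|d\|^2$ gives

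$$\|D_k^{1/2}(y-\Phi v)\|^2\le\|D_k^{1/2}r^k\|^2-(1/\mu-b)\|d\|^2.$$

The left side equals $\|D_k^{1/2}r^{k+1}\|^2+\|A(x^{k+1}-v)\|^2$. This is trivial for IRHT, and follows from least-squares orthogonality for IRHTP. Thus

$$\|D_k^{1/2}r^{k+1}\|^2\le\|D_k^{1/2}r^k\|^2-\Delta_k.\tag{5}$$

The concave function $t\mapsto(t+\epsilon^2)^{p/2}$ lies below its tangents, so

$$F(x^{k+1})-F(x^k)\le\tfrac p2\sum_jw_j^k\big[(r_j^{k+1})^2-(r_j^k)^2\big].$$

Now apply (5). ∎

**Theorem 3.1.** *Let $y=\Phi x+e$ with $x$ $K$-sparse, and let $0<\mu<1/(1+\delta_{2K})$.*

*(i) For every $k\ge0$,*

$$\|x^{k+1}-x\|\le\rho(\gamma_k)\|x^k-x\|+\tau(\gamma_k)\|e\|,\tag{6}$$

*where, with $a_s=\gamma_k(1-\delta_s)$,*

$$\rho(\gamma_k)=\begin{cases}\omega(1-\mu a_{3K}),&\text{IRHT},\\[1mm] \dfrac{\sqrt2\,(1-\mu a_{3K})}{\sqrt{1-(1-a_{2K})^2}},&\text{IRHTP},\end{cases}\qquad \tau(\gamma_k)=\begin{cases}\omega\mu\sqrt{1+\delta_{2K}},&\text{IRHT},\\[1mm] \sqrt{3/a_{2K}},&\text{IRHTP}.\end{cases}$$

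*(ii) Suppose also that $2\mu(1-\delta_{3K})>1$ and*

$$\epsilon>\frac{\|y-\Phi x^0\|_p}{\big[(2\mu(1-\delta_{3K}))^{p/(2-p)}-1\big]^{1/p}}.\tag{7}$$

*Then $\gamma=\inf_k\gamma_k$ is positive, $\rho(\gamma_k)\le\rho(\gamma)<1$ for all $k$, and*

$$\|x^k-x\|\le\rho(\gamma)^k\|x^0-x\|+\frac{\tau(\gamma)}{1-\rho(\gamma)}\|e\|.\tag{8}$$

*(iii) Under the hypotheses of (ii), $x^k$ converges to a local minimizer $x^\star$ of (P1), and*

$$\|x^\star-x\|\le\frac{\tau(\gamma)}{1-\rho(\gamma)}\|e\|.\tag{9}$$

**Remark III.1 (comparison with [1]).** For IRHT, [1, Thm. 3.1] has the same $\tau$ and the larger factor $2(1-\mu a_{3K})$. We prove $\mu a_{3K}>1/2$, so that factor is also below $1$. For IRHTP, it states the constants

$$\rho^\circ=\frac{\sqrt\omega\,(1-a_{3K})}{\sqrt{1-(1-a_{2K})^2}},\qquad \tau^\circ=\frac{\sqrt{2a_{2K}+\sqrt{1+\delta_K}}}{a_{2K}}.\tag{10}$$

Our $\tau$ is at most $\tau^\circ$, because $a_{2K}\le1$. The factor $\rho^\circ$ is false. So is the version with $\sqrt2$ in place of $\sqrt\omega$ derived in [1, Eq. (27)] (see Section IV). Our factor is the latter with the omitted step size restored.

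The source lists the condition $2\mu(1-\delta_{2K})>1$, but positivity of the bracket in (7) already requires the condition in (ii). It also writes (9) as a strict inequality, which is impossible for $e=0$. For $e\ne0$ the strict form follows: our IRHT factor is strictly smaller than the stated one, and our IRHTP proof gives $1+2\mu^2b^2<3$ in place of $3$.

**Remark III.2 (initial weights).** The analysis in [1] uses (1) at $k=0$, while its pseudocode starts from $w^0=(1,\dots,1)$. Theorem 3.1 holds under either convention (Appendix B). For the all-ones start with $p>1$, we show that our IRHT factor is below $1$ but do not claim this for the larger factor $2(1-\mu a_{3K})$. No error bound is lost, since ours is the smaller factor.

**Remark III.3.** Part (i) remains true when $\delta_{3K}\ge1$, provided $\delta_{2K}<1$ in the case of IRHTP. Splitting a $3K$-sparse vector in two shows that $\mu A_S^TA_S$ has its spectrum in $[0,2]$ for $|S|\le3K$. Since $1-\mu a_{3K}\ge1$, the instance of (3) used in Lemma 3.1 still holds.

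*Proof.* Parts (i) and (ii) are proved in Appendix A, and part (iii) in Appendix B. ∎

## IV. Numerical Examples

These examples concern IRHTP and can be checked by hand. They explain the correction to (10) and play no part in the proof.

Take $m=n=3$, $K=2$, $x^0=0$ and

$$\Phi^T\Phi=1.03\,I-0.02\,\mathbf 1\mathbf 1^T,\qquad y=\Phi\,(25,\,1,\,-c)^T.$$

Then $\delta_K=\delta_{2K}=\delta_{3K}=0.03$. As $\epsilon\to\infty$, Lemma 3.2 gives $D_k\to I$ uniformly in $k$; see (13). On a fixed support, $x^{k+1}$ is a continuous function of $D_k$ alone. We may therefore compute with $D_k=I$, and the strict inequalities below persist for all large $\epsilon$. In this limit, $\rho^\circ<0.0382$ and $\tau^\circ<1.78$.

The vector $u^1/\mu$ is $(25.23,\,0.51,\,-0.52)$ for $c=0$, and $(25.242,\,0.522,\,-1.126)$ for $c=0.6$. In both cases $\Lambda^1=\{1,3\}$, and

$$x^1=\big(25-\tfrac2{99},\ 0,\ -c-\tfrac2{99}\big),\qquad u^2=x^1+\mu\,\big(0,\ 1.03\cdot\tfrac{97}{99},\ 0\big).$$

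If $1.01\mu<c+2/99$, the support stays $\{1,3\}$ forever.

1. *The factor $\rho^\circ$ fails for every step size.* Let $c=0$, $x=(25,1,0)$ and $e=0$. Then $\|x^1-x\|\ge1$, whereas $\rho^\circ\|x^0-x\|<0.96$.

2. *The factor must depend on $\mu$.* With the same data and $\mu=0.01$, the error stays at least $1$, although $e=0$. The factor in [1, Eq. (27)] is below $0.05$.

3. *The limit bound fails with the constants (10).* Let $c=\mu=0.6$ and $x=(25,1.3,0)$, so that $\|e\|^2=0.4473$. All hypotheses of (ii) hold for large $\epsilon$. Yet $\|x^\star-x\|\ge1.3$, whereas $\tau^\circ\|e\|/(1-\rho^\circ)<1.25$.

Finally, the constant $\sqrt2$ in Theorem 3.1 cannot be lowered. Take $\Phi=I_2$, $K=1$, $x=(1,0)$, $x^0=(0,1)$, $e=0$ and $\mu<1/2$. Then $D_0=I$ and $x^1=0$. The two sides of (6) are $1$ and $2(1-\mu)$, and the latter tends to $1$ as $\mu\to1/2$.

## Appendix A: Proof of Theorem 3.1 (i) and (ii)

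**IRHT recursion:** The error $x^{k+1}-x$ equals $u-x$ on $\Lambda$ and $-x$ elsewhere. By Lemma 3.1 and $\omega^2=\omega+1$,

$$\|x^{k+1}-x\|^2\le\alpha^2+(\alpha+\beta)^2=\omega^2(\alpha^2+\beta^2)-\frac{(\alpha-\omega\beta)^2}{\omega}.$$

Dropping the last term and applying (4) gives (6).

**IRHTP recursion:** For $f\in\mathbb R^m$, let $Bf$ minimize $\|f-Az\|$ over $z$ supported in $\Lambda$. Then $B$ is linear, and $P=AB$ is the orthogonal projector onto the range of $A_\Lambda$. Put $Q=I-BA$. Since $x^{k+1}=B(Ax+\eta)$ and $Qx_\Lambda=0$,

$$x-x^{k+1}=Qx_{T\setminus\Lambda}-B\eta.$$

Let $z$ be supported in $T\setminus\Lambda$. Then $Qz$ agrees with $z$ outside $\Lambda$. Also $AQz=(I-P)Az$, so $A^TAQz$ vanishes on $\Lambda$. Hence (3), with $t=1$ and $S=\Lambda\cup T$, gives

$$\|Qz\|^2=\|z\|^2+\|(Qz)_\Lambda\|^2\le\|z\|^2+(1-a_{2K})^2\|Qz\|^2.\tag{11}$$

The vector $Qz-B\eta$ is $2K$-sparse, and $(I-P)Az$ is orthogonal to $P\eta$. Therefore

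$$a_{2K}\|Qz-B\eta\|^2\le\|(I-P)Az-P\eta\|^2\le b\|z\|^2+\|e\|^2.\tag{12}$$

By (4) and $\alpha+\beta\le\sqrt{2(\alpha^2+\beta^2)}$, we can split $x_{T\setminus\Lambda}=z_1+z_2$ into two multiples of itself with

$$\|z_1\|\le\sqrt2\,(1-\mu a_{3K})\|x^k-x\|,\qquad \|z_2\|\le\mu\sqrt{2b}\,\|e\|.$$

Applying (11) to $z_1$ and (12) to $z_2$ yields

$$\|x^{k+1}-x\|\le\|Qz_1\|+\|Qz_2-B\eta\|\le\rho(\gamma_k)\|x^k-x\|+\sqrt{\frac{1+2\mu^2b^2}{a_{2K}}}\;\|e\|.$$

Since $\mu b<1$, this proves (6).

**Lower bound on $\gamma_k$:** Dividing $x$, $x^0$, $y$, $e$ and $\epsilon$ by a common factor leaves each $D_k$ unchanged, so assume $\epsilon=1$. Put $R=\|r^0\|_p$. By Lemma 3.2 and the subadditivity of $t\mapsto t^{p/2}$,

$$\big(1+(r_j^k)^2\big)^{p/2}-1\le F(x^k)\le F(x^0)\le R^p.$$

Consequently,

$$\gamma_*:=(1+R^p)^{1-2/p}\le w_j^k\le1,\qquad\text{and so}\qquad\gamma\ge\gamma_*.\tag{13}$$

Condition (7) is a rearrangement of $\mu(1-\delta_{3K})\gamma_*>1/2$. Thus $\theta:=1-\mu(1-\delta_{3K})\gamma<1/2$.

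For IRHT, $\rho(\gamma)=\omega\theta$. For IRHTP, $\rho(\gamma)\le\sqrt2\,\theta/\sqrt{1-\theta^2}$, because $0\le1-\gamma(1-\delta_{2K})\le\theta$. Both bounds are below $1$ whenever $\theta<1/\sqrt3$. Finally, $\rho$ and $\tau$ are nonincreasing on $(0,1]$, so iterating (6) gives (8). ∎

## Appendix B: Existence of the Limit and the All-Ones Start

This appendix supplies two points that are not proved in [1]. We keep $\epsilon=1$.

**Convexity along the iterates:** Put $q=1-p/2$, $w(t)=(1+t^2)^{-q}$ and $\psi(t)=t\,w(t)$. With $\psi$ applied entrywise, $\nabla F(z)=-p\,\Phi^T\psi(y-\Phi z)$. For $\sigma=t^2/(1+t^2)$, Bernoulli's inequality gives $w=(1-\sigma)^q\le1-q\sigma$. Hence

$$\psi'=w(1-2q\sigma)\ge w(2w-1).$$

Condition (7) forces $\gamma_*>1/2$. So $\psi'>0$ on the closed interval $\{t:w(t)\ge\gamma_*\}$, which contains every $r_j^k$ by (13).

**Proof of (iii):** The iterates are bounded by (8). Lemma 3.2 and (13) give $\sum_k\Delta_k<\infty$. Hence $v^{k+1}-x^k\to0$ and, by the lower isometry bound, $x^{k+1}-v^{k+1}\to0$.

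Let $z$ be a cluster point. Choose a subsequence along which $x^k\to z$ and $\Lambda^{k+1}$ is a fixed set $\Lambda$. Then $z=\lim v^{k+1}$ is supported in $\Lambda$. Since $(v^{k+1}-x^k)_\Lambda=\mu(\Phi^TD_kr^k)_\Lambda$, the gradient $\nabla F(z)$ vanishes on $\Lambda$.

Suppose that two cluster points $z,z'$ arise with the same $\Lambda$. Their residuals $r,r'$ then satisfy

$$p\,\langle\psi(r)-\psi(r'),\,r-r'\rangle=\langle\nabla F(z)-\nabla F(z'),\,z-z'\rangle=0.$$

Strict monotonicity of $\psi$ gives $r=r'$, and $\delta_K<1$ gives $z=z'$. So there are only finitely many cluster points. A bounded sequence with finitely many cluster points and steps tending to zero converges. Its limit $x^\star$ satisfies (9) by (8).

Since $\psi'>0$ at its residuals, $F$ is convex near $x^\star$. If $x^\star$ has $K$ nonzero entries, all nearby $K$-sparse vectors are supported in $\Lambda$, where $\nabla F(x^\star)$ vanishes. Otherwise $\min_{i\in\Lambda}|u_i^{k+1}|\to0$ along the subsequence. The entries of $u^{k+1}$ outside $\Lambda$ then tend to zero too, so $\nabla F(x^\star)=0$. In both cases $x^\star$ is a local minimizer of (P1). ∎

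**The all-ones start:** Suppose $D_0=I$. Part (i) and inequality (5) do not use the formula for the weights, so they remain valid. In particular, $\|r^1\|\le\|r^0\|\le R$. Under (7) we have $R^{2-p}\le1/\gamma_*<2$, and so

$$F(x^1)\le\tfrac p2\|r^1\|^2\le pR^p.$$

Lemma 3.2 applies from $k=1$ onward. For $p\le1$, the bound (13) and the rest of the proof are therefore unchanged.

For $p>1$, we get instead $w_j^k\ge(1+pR^p)^{1-2/p}\ge\gamma_*/p^{2/p-1}$. By Bernoulli's inequality,

$$p^{2/p-1}\le1+(2/p-1)(p-1)=4-p-2/p\le4-2\sqrt2.$$

Thus $\theta<1-1/(8-4\sqrt2)<0.574<1/\sqrt3$, which suffices for (ii). Since $2q<1$, we have $\psi'>0$ on all of $\mathbb R$, and the proof of (iii) applies with this lower bound on the weights. ∎
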